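# Optimal Sparsity at All Local Minimizers of Log-Type Gauge Penalties

Claude

*Autonomous unpublished manuscript*

**Abstract.** Concave penalties on the weights of an atomic decomposition are used because they tend to return fewer atoms than a convex gauge does. We determine how few, with no incoherence or restricted eigenvalue condition. Consider approximating a point of the convex hull of a bounded atomic set, in a Hilbert space or another 2-smooth Banach space. For a suitably scaled log-sum penalty, *every local minimizer* has error at most $\epsilon$. Its support size is within a constant factor of the best possible for that error, in the worst case over targets and subsets of the atoms. With $N$ Euclidean atoms and Gaussian noise whose level does not exceed the largest atom norm, all local minimizers of a tuned problem are, with high probability, within a factor $O(\log N)$ of the minimax risk over the hull. For shallow ReLU$^k$ networks, all local minimizers attain the known optimal approximation exponent. We characterize the separable concave penalties with the noiseless guarantee by three conditions, which the log-sum penalty satisfies and $\ell_1$, $\ell_q$, SCAD and MCP do not. Finally, in Hilbert spaces and for slopes bounded away from zero, a pruning step keeps every iterate of the reweighted penalized conditional gradient method at this support size.

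## 1 Introduction

Sparse optimization looks for solutions built from few elements of an atomic set $\mathcal P_0$. A common way to get them is to apply a concave function to the weight of each atom, which leads to
$$
\underset{c\ge 0}{\text{minimize}}\quad F(c):=f(Pc)+\phi(r(c)),\qquad Pc=\sum_{p\in\mathcal P_0}c_p\,p,\qquad r(c)=\sum_{p\in\mathcal P_0}\tau\,\gamma(c_p/\tau). \tag{1}
$$
Here $\mathcal P_0$ is a bounded, possibly infinite subset of a Banach space, $c$ is summable, $f$ is a smooth convex loss, $\phi$ is increasing, $\gamma$ is concave, and $\tau>0$ is a scale. Sun and Bach (2021) introduced the reweighted penalized conditional gradient method (RP-CGM) for such problems. Their motivation is the empirical observation that concave penalties sparsify better than convex ones. Their results concern convergence and screening, and leave the number of atoms unquantified.

Since (1) is nonconvex, a useful answer should cover all local minimizers. We give such an answer. Our model case is the approximation problem
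$$
\underset{c\ge0}{\text{minimize}}\quad \tfrac12\|Pc-b\|^2+\lambda\, r(c),\qquad b\in\mathcal P, \tag{2}
$$
where $\mathcal P$ is the closed convex hull of $\mathcal P_0\cup\{0\}$. We write $\kappa_{\mathcal P}$ for the gauge of $\mathcal P$.

**Example.** Take the Euclidean atoms $p_i=(e_0+e_i)/\sqrt2$, $i=1,\dots,N$, and let $b$ be their average. With $\gamma(\xi)=\xi$ and $\lambda<1/2$, the solution of (2) is unique, symmetric and nonzero, so it uses all $N$ atoms. With $\gamma(\xi)=\log(1+\xi)$ and suitable $\lambda,\tau$, we show that every local minimizer has error at most $\epsilon$ and $O(\epsilon^{-2})$ atoms, whatever $N$ is. On more redundant atomic sets the bound improves, and it tracks the best achievable one.

**Local minimizers.** Locality refers to the $\ell_1$ norm on $c$, so inserting a new atom with a small weight is a local move. The problem can also be written in $x=Pc$, using the nonconvex gauge $r_{\mathcal P}(x)=\inf\{r(c):Pc=x\}$. Any optimal decomposition of a local minimizer in $x$ is a local minimizer of (1), so that formulation is covered too.

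### 1.1 Related work

**Concave penalties in regression.** Standard choices include SCAD (Fan and Li, 2001), MCP (Zhang, 2010) and the log-sum penalty, LSP (Candès et al., 2008). The main guarantees for their local solutions rely on sparse eigenvalue or restricted strong convexity conditions (Zhang and Zhang, 2012; Loh and Wainwright, 2015). Without such conditions, local minima can miss the fast rate for exactly sparse signals (Zhang et al., 2017). Second-order conditions have been used to exclude small nonzero coefficients (Chen et al., 2010; Liu et al., 2017). We allow small coefficients and bound their number, using curvature along many coordinates at once.

**Concave penalties on infinite atomic sets.** The closest work is by Pieper and Petrosyan (2020), on shallow networks. They assume that $\gamma$ has finite slope and strong concavity at zero. They prove that local minimizers have finite support, at most one neuron per data point, and squared error $O(\lambda)$. Our Property 1 is essentially their first-order argument. Their finiteness theorem gives no rate for the width. We obtain the optimal order, for general atoms, and show that both conditions at zero are necessary.

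**Sparse approximation.** Maurey's argument (Pisier, 1981) and the conditional gradient method (Jaggi, 2013) reach error $\epsilon$ with $O(\epsilon^{-2})$ atoms. Better rates for structured atoms come from stratified sampling and discrepancy theory (Makovoz, 1996; Matoušek, 1996; Bach, 2017; Siegel and Xu, 2021; Siegel, 2023). Orthogonal greedy methods attain rates given by the entropy of $\mathcal P$, although their coefficients can be unbounded (Siegel and Xu, 2022; Li and Siegel, 2023). Each of these results constructs one good expansion, whereas ours concern all local minimizers of a fixed objective.

**Pruning.** Moving along a linear dependency until a weight freezes is the idea behind Carathéodory's theorem and the method of Beck and Fiala (1981). Wirth et al. (2024) use exact dependencies to keep at most $\dim+1$ atoms in conditional gradient methods. We use approximate dependencies, and the concavity of the penalty pays for the error they introduce.

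### 1.2 Contributions and outline

We measure the redundancy of $\mathcal P_0$ by an integer $D(\epsilon)$, defined in Section 2.1. There are three main contributions.

- **All local minimizers are optimally sparse.** For a 2-smooth norm and a tuned log-type penalty, every local minimizer of (2) has error at most $\epsilon$ and $O(D(\epsilon))$ atoms. No method does better by more than a constant factor in the worst case over targets and subsets of atoms. A version holds for general smooth convex losses, and another for Gaussian noise.
- **The penalties that work are classified.** When the tuning depends only on $\epsilon$ and a bound on $D(\epsilon)$, the guarantee holds exactly when $\gamma$ has finite slope at zero, is strongly concave near zero, and satisfies $\liminf_{\xi\to\infty}\xi\gamma'(\xi)>0$. Uniformly bounded weights require, in addition, a slope bounded away from zero.
- **RP-CGM attains the same support size.** In a Hilbert space, and with such a slope, a pruning step keeps $O(D(\epsilon))$ atoms at every iteration. The excess loss is $O(\epsilon^2+1/t)$, and $D(\epsilon)$ need not be known.

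**Outline.** Section 2 bounds the support of local minimizers, and Section 3 proves matching lower bounds. Section 4 compares penalties, and Section 5 gives the algorithm. None of the proofs uses the theorems of Sun and Bach.

## 2 Local minimizers of concave gauge penalties

Throughout, $\gamma:\mathbb R_+\to\mathbb R_+$ is continuous, concave, nondecreasing and not identically zero, with $\gamma(0)=0$. We write $\gamma'$ for its right derivative and $\gamma_{\min}=\lim_{\xi\to\infty}\gamma'(\xi)$.

**Assumption 1 (Log-type penalty).** There are $\rho,a>0$ such that

1. $\gamma'(0)=1$;
2. $\gamma(\xi)+\rho\xi^2/2$ is concave on $[0,1]$;
3. $\xi\gamma'(\xi)\ge a$ for all $\xi\ge1$.

The normalizations can be absorbed into $\phi$ and $\tau$. Note that $a\le1$.

**Example.** The LSP, $\gamma(\xi)=\log(1+\xi)$, has $\rho=1/4$, $a=1/2$ and $\gamma_{\min}=0$. Sun and Bach continue it linearly beyond a boundary point. With boundary point $1$, this *extended LSP* has the same $\rho$ and $a$, and $\gamma_{\min}=1/2$.

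**Assumption 2 ($f$ and $\phi$).** The function $\phi:\mathbb R_+\to\mathbb R$ is differentiable with $\phi'\ge\lambda>0$. The loss $f$ is convex, differentiable and bounded below, and
$$
f(x+h)\le f(x)+\langle\nabla f(x),h\rangle+\tfrac L2\|h\|^2\qquad\text{for all }x,h.
$$

We call a norm *2-smooth with constant $L$* if $\frac12\|\cdot\|^2$ satisfies this inequality. Hilbert norms have $L=1$. For $2\le q<\infty$, the $L^q$ and Schatten-$q$ norms have $L=q-1$ (Ball et al., 1994).

### 2.1 Approximate dependence

**Definition 1.** A set $S$ of $n$ atoms is *$\epsilon$-dependent* if some $v\in\mathbb R^S$ has
$$
\|v\|_2=1,\qquad \|Pv\|<\epsilon\sqrt n .
$$
We let $D(\epsilon)$ be the least $n\ge1$ such that every set of $n$ atoms is $\epsilon$-dependent.

Every set of more than $D(\epsilon)$ atoms is then $\epsilon$-dependent as well. Removing atoms cannot increase $D(\epsilon)$. In dimension $d$ we have $D(\epsilon)\le d+1$. For atoms in the unit ball, a coordinate vector $v$ gives
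$$
D(\epsilon)\le\lfloor\epsilon^{-2}\rfloor+1. \tag{3}
$$
In a Hilbert space, $S$ is $\epsilon$-dependent exactly when its Gram matrix has an eigenvalue below $n\epsilon^2$.

### 2.2 Stationary points

Given $c$, we write
$$
x=Pc,\qquad z=-\nabla f(x),\qquad w_p=\gamma'(c_p/\tau),\qquad \bar r(c)=\sum_p w_pc_p .
$$
The $w_p\in(0,1]$ are the weights used by RP-CGM, and $\bar r$ is the reweighted penalty.

**Property 1 (First-order bound).** Under Assumptions 1 and 2, let $c$ be a local minimizer of (1) and let $\alpha=\phi'(r(c))$. Then for every $u$,
$$
f(x)-f(u)\le\langle z,u-x\rangle\le\alpha\big(\kappa_{\mathcal P}(u)-\bar r(c)\big). \tag{4}
$$

*Proof.* Increasing $c_p$ shows that $\langle z,p\rangle\le\alpha w_p\le\alpha$ for every atom. Hence $\langle z,u\rangle\le\alpha\kappa_{\mathcal P}(u)$. If $c_p>0$, decreasing it shows that $\langle z,p\rangle\ge\alpha w_p$, because the left derivative of $\gamma$ is at least the right one. Hence $\langle z,x\rangle=\alpha\bar r(c)$. The first inequality in (4) is convexity of $f$. ∎

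### 2.3 A descent direction

Call an atom *small* if $0<c_p<\tau$, and *large* if $c_p\ge\tau$. Property 1 will control the large atoms. The following lemma controls the small ones.

**Lemma 1 (Pruning direction).** Let Assumptions 1 and 2 hold, and suppose that
$$
2Ln\epsilon^2\,\tau\le\lambda\rho. \tag{5}
$$
Let $c\ge0$, and let $S_1,S_2$ be disjoint $\epsilon$-dependent sets of $n$ small atoms each. Then there is a unit vector $v$ supported on $S_1\cup S_2$ such that
$$
r(c+tv)<r(c),\qquad F(c+tv)<F(c)
$$
for every $t>0$ at which the weights of these atoms are still in $[0,\tau]$.

*Proof.* Take unit vectors $v^i$ supported on $S_i$ with $\|Pv^i\|<\epsilon\sqrt n$. Their span has dimension two, so it contains a unit vector $v=t_1v^1+t_2v^2$ with $\langle w,v\rangle=0$. Since $t_1^2+t_2^2=1$, we have $\|Pv\|^2<2n\epsilon^2$. Choose the sign of $v$ so that $\langle z,Pv\rangle\ge0$.

The function $\xi\mapsto\tau\gamma(\xi/\tau)$ is $(\rho/\tau)$-strongly concave on $[0,\tau]$. Therefore
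$$
r(c+tv)\le r(c)+t\langle w,v\rangle-\frac{\rho t^2}{2\tau}=r(c)-\frac{\rho t^2}{2\tau}.
$$
Using $\phi'\ge\lambda$ and the smoothness of $f$,
$$
F(c+tv)-F(c)\le\frac{t^2}2\Big(L\|Pv\|^2-\frac{\lambda\rho}\tau\Big)<0. \qquad\blacksquare
$$

### 2.4 Support size

**Theorem 1 (All local minimizers).** Let Assumptions 1 and 2 hold, let $n\ge D(\epsilon)$, and let $\tau$ satisfy (5). Then every local minimizer $c$ of (1) satisfies (4) and
$$
|\operatorname{supp}c|\le 2n+\frac{\bar r(c)}{a\tau},\qquad \gamma_{\min}\|c\|_1\le\bar r(c). \tag{6}
$$
Moreover:

- (a) $\bar r(c)\le\kappa_{\mathcal P}(u)+(f(u)-\inf f)/\lambda$ for every $u$.
- (b) If $\gamma_{\min}>0$ and $\hat x$ minimizes the convex function $f+\frac12\lambda\gamma_{\min}\kappa_{\mathcal P}$, then $\bar r(c)\le2\kappa_{\mathcal P}(\hat x)$.

*Proof.* If there were $2n$ small atoms, we could split them into two $\epsilon$-dependent sets, and Lemma 1 would contradict local minimality. Each large atom has $w_pc_p\ge a\tau$ by Assumption 1, so there are at most $\bar r(c)/(a\tau)$ of them. The second bound in (6) holds because $w_p\ge\gamma_{\min}$.

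Part (a) follows from (4) and $\alpha\ge\lambda$. For (b), optimality of $\hat x$ gives
$$
f(\hat x)-f(x)\le\tfrac12\lambda\gamma_{\min}\kappa_{\mathcal P}(x)\le\tfrac12\lambda\gamma_{\min}\|c\|_1\le\tfrac12\alpha\bar r(c).
$$
Now apply (4) with $u=\hat x$. ∎

For a general loss, the theorem reads as follows. Let $R>0$ be either upper bound on $\bar r(c)$, define $\epsilon$ by $\lambda=L\epsilon^2R$, and take $n=D(\epsilon)$ and $\tau=\rho R/(2n)$. Then every local minimizer has at most $2(1+1/(a\rho))D(\epsilon)$ atoms.

**Corollary 1 (Sparse approximation).** Let the norm be 2-smooth with constant $L$, let Assumption 1 hold, and let $n\ge D(\epsilon)$. Take
$$
\lambda=\epsilon^2/2,\qquad\tau=\rho/(4Ln).
$$
Then for every $b\in\mathcal P$, every local minimizer of (2) satisfies
$$
\|Pc-b\|\le\epsilon,\qquad|\operatorname{supp}c|\le\Big(2+\frac{4L}{a\rho}\Big)n,\qquad\gamma_{\min}\|c\|_1\le1 .
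$$
For the LSP and the extended LSP, the support bound is $(2+32L)n$.

*Proof.* Condition (5) holds. Taking $u=b$ in (4) gives $\frac12\|x-b\|^2+\lambda\bar r(c)\le\lambda$. Now use (6). ∎

**Existence.** If $\mathcal P_0$ is finite, then $F$ is coercive, because $\gamma(\xi)\ge a\log\xi$ for $\xi\ge1$. So a global minimizer exists. If $\mathcal P_0$ is compact, Theorem 1(a) with $u=0$ bounds the support of the minimizers over all its finite subsets by a single number. Thus $\inf F$ is an infimum over expansions of bounded length and bounded weights. It is attained by compactness, since merging equal atoms does not increase $r$.

## 3 Optimality of the support size

### 3.1 Noiseless approximation

Let $H(\epsilon)$ be the least $j$ with the following property: for every finite $\mathcal Q\subseteq\mathcal P_0$, every $b\in\operatorname{conv}\mathcal Q$ is within $\epsilon$ of the span of at most $j$ atoms of $\mathcal Q$. This benchmark places no restriction on the coefficients or on the cost of finding them. Taking the worst subset is modeled on hereditary discrepancy (Lovász et al., 1986). We also write $\mathcal N(\mathcal P,\epsilon)$ for the number of balls of radius $\epsilon$ needed to cover $\mathcal P$.

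**Theorem 2 (Matching lower bounds).** In any Banach space:

- (a) $D(\epsilon)\le4+6H(\epsilon)$.
- (b) $D(\epsilon)\le100+800\log\mathcal N(\mathcal P,2\epsilon)$.
- (c) Suppose that $\mathcal P_0$ consists of $N$ atoms in the unit ball, that $\epsilon\le1$, and that every $b\in\mathcal P$ is within $\epsilon$ of the span of $j$ atoms. Then $D(\epsilon)\le100+800\,j\log(5N/\epsilon)$.

*Proof.* Let $m=D(\epsilon)-1$, which we may assume positive. There is a set $S$ of $m$ atoms with
$$
\|Pv\|\ge\epsilon\sqrt m\,\|v\|_2\qquad\text{for all }v\in\mathbb R^S. \tag{7}
$$

(a) Let $s=\lfloor m/4\rfloor$. The claim is trivial if $s=0$. Otherwise take $\mathcal Q\subseteq S$ of size $s$, and let $b$ be its average. A combination of $j\le s$ atoms of $\mathcal Q$ misses $s-j$ coefficients equal to $1/s$. By (7), its error is at least
$$
\epsilon\sqrt m\,\sqrt{s-j}/s\ge2\epsilon\sqrt{1-j/s}.
$$
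Hence $H(\epsilon)\ge3s/4\ge3(D(\epsilon)-4)/16$.

(b) Let $s=\lfloor m/100\rfloor$, again assumed positive, and fix $s$ atoms of $S$. By Hoeffding's inequality, a Hamming ball of radius $s/4$ contains at most a fraction $e^{-s/8}$ of $\{0,1\}^s$. A greedy choice therefore gives at least $e^{s/8}$ vectors $v$ at pairwise Hamming distance at least $s/4$. The points $Pv/s$ lie in $\mathcal P$. By (7), their pairwise distances are at least $\frac\epsilon2\sqrt{m/s}\ge5\epsilon$. So $\log\mathcal N(\mathcal P,2\epsilon)\ge s/8\ge(D(\epsilon)-100)/800$.

(c) The approximants have norm at most $2$ and lie in at most $N^j$ subspaces of dimension at most $j$. In each subspace, the ball of radius $2$ has an $\epsilon$-net of size at most $(5/\epsilon)^j$. Thus $\mathcal N(\mathcal P,2\epsilon)\le(5N/\epsilon)^j$, and (b) applies. ∎

Take $n=D(\epsilon)$ in Corollary 1. By (a), *every local minimizer of (2) has error at most $\epsilon$ and $O(L(1+H(\epsilon)))$ atoms*, with a constant depending only on $\gamma$. By (c), it is also within a logarithmic factor of the best worst-case support size for $\mathcal P_0$ itself.

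**Why subsets are needed.** Add to $\mathcal P_0$ finitely many points of $\theta\mathcal P$, with $\theta<1$. A local minimizer of (2) remains one, because each new atom has $\langle z,p\rangle\le\theta\lambda<\lambda$. Yet with enough new atoms, every target may be close to a single atom. Local optimality cannot detect such shortcuts.

### 3.2 Noisy observations

Let $\mathcal P_0$ consist of $N$ atoms in a Euclidean space. We observe $y=b+\eta$, where $b\in\mathcal P$ and $\eta$ is centered Gaussian with covariance $\sigma^2I$, and we solve (2) with $y$ in place of $b$. Put
$$
\Lambda=\log(4N),\qquad\lambda_0=\max\{2/\rho,\,4/a\},\qquad\mathfrak R=\inf_{\hat b}\sup_{b\in\mathcal P}\mathbb E\|\hat b(y)-b\|^2 .
$$
The last quantity is the minimax risk for the given atoms.

**Theorem 3 (Near-minimax local minimizers).** Let Assumption 1 hold. Suppose that $n\ge D(\epsilon)$ and $\sigma^2n\Lambda\le\epsilon^2$, and take $\lambda=\lambda_0\epsilon^2$ and $\tau=1/n$. With probability at least $1-3(4N)^{-n}$, every local minimizer satisfies
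$$
\|Pc-b\|^2\le5\lambda_0\epsilon^2,\qquad|\operatorname{supp}c|\le(2+5/a)\,n .
$$
If some atom has norm at least $\sigma$, then $\epsilon^2=42\Lambda\mathfrak R$ and $n=D(\epsilon)$ satisfy the hypotheses.

*Proof.* For $S\subseteq\mathcal P_0$, let $\Pi_S$ be the orthogonal projection onto the span of $S\cup\{b\}$. We have $\mathbb E\exp(\|\Pi_S\eta\|^2/4\sigma^2)\le2^{(|S|+1)/2}$. By Markov's inequality and a union bound,
$$
\|\Pi_S\eta\|^2\le4\sigma^2(|S|+n)\Lambda\qquad\text{for all }S,
$$
except on an event of probability at most $\sum_{j\ge0}N^j2^{(j+1)/2}(4N)^{-j-n}\le3(4N)^{-n}$.

Let $c$ be a local minimizer with support $S$. Condition (5) holds with $L=1$, so $|S|\le2n+n\bar r(c)/a$. Therefore
$$
\tfrac12\|\Pi_S\eta\|^2\le2\epsilon^2\big(3+\bar r(c)/a\big)\le\tfrac32\lambda+\tfrac12\lambda\bar r(c).
$$
Since $z=b-x+\eta$, inequality (4) with $u=b$ gives
$$
\lambda(1-\bar r(c))\ge\|b-x\|^2+\langle\Pi_S\eta,b-x\rangle\ge\tfrac12\|b-x\|^2-\tfrac12\|\Pi_S\eta\|^2 .
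$$
Together these yield $\|x-b\|^2+\lambda\bar r(c)\le5\lambda$, which proves both bounds.

For the last claim, take $s$ atoms with Gram matrix $G\succeq\beta^2I$, $\beta>0$. Draw their weights $v_i$ independently with density $2s\sin^2(\pi sv_i)$ on $[0,1/s]$, so that $b=Pv\in\mathcal P$. This prior has Fisher information $4\pi^2s^2I$. The van Trees inequality (see Gill and Levit, 1995) states that every estimator $\hat v$ has
$$
\mathbb E(\hat v-v)(\hat v-v)^T\succeq(G/\sigma^2+4\pi^2s^2I)^{-1}.
$$
Projecting $\hat b$ onto the span of the $s$ atoms cannot increase its error. Multiplying by $G$ and taking the trace therefore gives
$$
\frac1{\mathfrak R}\le\frac1{s\sigma^2}+\frac{4\pi^2s}{\beta^2}. \tag{8}
$$
A single atom of norm at least $\sigma$ gives $\sigma^2\le41\mathfrak R$.

Now let $\epsilon^2=42\Lambda\mathfrak R$, and suppose that $\sigma^2D(\epsilon)>42\mathfrak R$. Then $D(\epsilon)\ge2$, and $s=D(\epsilon)-1$ has $s\sigma^2>21\mathfrak R$. By (7) we may take $\beta^2=s\epsilon^2$ in (8). This gives $1\le1/21+4\pi^2/(42\Lambda)<1$, a contradiction. ∎

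Design-dependent risk bounds for the Lasso are known (van de Geer and Lederer, 2013; Dalalyan et al., 2017). Theorem 3 applies to every local minimizer of a nonconvex problem, and controls its support as well.

### 3.3 Example: shallow networks

Fix integers $d\ge2$ and $k\ge1$. Let $\nu$ be any probability measure on the unit ball of $\mathbb R^d$, for instance the empirical measure of a data set. Take as atoms in $L^2(\nu)$ the neurons
$$
\mathsf x\mapsto\pm(\omega^T\mathsf x+\beta)_+^k,\qquad\|\omega\|_2=1,\quad|\beta|\le2 .
$$

**Property 2 (Dependence among neurons).** There is a constant $C_{d,k}$, independent of $\nu$, such that $D(\epsilon)\le C_{d,k}\,\epsilon^{-2d/(d+2k+1)}$ for $0<\epsilon\le1$.

The proof is in Appendix B. Corollary 1 then gives the following.

**Corollary 2.** Use the extended LSP. For every $n\ge C_{d,k}$, there are $\lambda,\tau$ depending only on $n,d,k$ such that, for all $\nu$ and all $b\in\mathcal P$, every local minimizer of (2) satisfies
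$$
|\operatorname{supp}c|\le34n,\qquad\|c\|_1\le2,\qquad\|Pc-b\|_{L^2(\nu)}\le C'_{d,k}\,n^{-\frac12-\frac{2k+1}{2d}} .
$$

For uniform $\nu$, Siegel and Xu (2021) proved that this exponent is the best possible for networks with bounded $\|c\|_1$. It is thus attained at all local minimizers of the training objective.

## 4 Choice of the penalty

In this section we consider (2) with finitely many atoms in a Euclidean unit ball.

**Definition 2.** The function $\gamma$ is *universal* if there is $C\ge1$ with the following property. For all $0<\epsilon\le1/2$ and $n\ge1$, there are $\lambda,\tau>0$ such that, whenever $D(\epsilon)\le n$ and $b\in\mathcal P$, every local minimizer of (2) has error at most $\epsilon$ and at most $Cn$ atoms. It is *stably universal* if one can also require $\|c\|_1\le C$.

**Theorem 4 (Classification).** The function $\gamma$ is universal if and only if

1. $\gamma'(0)<\infty$;
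2. $\gamma$ is strongly concave on some interval $[0,\xi_0]$, $\xi_0>0$;
3. $\liminf_{\xi\to\infty}\xi\gamma'(\xi)>0$.

It is stably universal if and only if, in addition, $\gamma_{\min}>0$.

If one of the three conditions fails, then for all $\lambda$, $\tau$ and $N$, some instance has a strict local minimizer with error above $1/2$ or with $N$ atoms.

The three conditions are Assumption 1 up to rescaling, so sufficiency is Corollary 1. Necessity is proved in Appendix A. Table 1 applies the theorem.

| Penalty | Condition violated | Universal | Stably universal |
|---|---|---|---|
| $\xi$ | 2 | no | no |
| $\xi^q$, $0<q<1$ | 1 | no | no |
| SCAD, capped $\ell_1$ | 2, 3 | no | no |
| MCP, $\xi/(1+\xi)$, $1-e^{-\xi}$ | 3 | no | no |
| LSP | none | yes | no |
| Extended LSP, $\ell_1$ plus MCP | none | yes | yes |

*Table 1: Common penalties, classified by Theorem 4.*

**Slope bounds.** Sun and Bach require the slope of $\gamma$ to be bounded away from $0$ and $\infty$ in order to control the size of their iterates. Theorem 4 shows that these bounds, together with strong concavity at zero, are exactly the conditions for stable universality.

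**Convex penalties.** Weighted or nonseparable convex penalties do not help. The obstruction is continuity, as in the theory of nonlinear widths (DeVore et al., 1989).

**Property 3 (No convex substitute).** Let $\mathcal P_0$ be a finite $\frac12$-net of the unit sphere of $\mathbb R^d$, and let $\Omega$ be any proper convex function of $c$. For each $b\in\mathcal P$, let $c(b)$ minimize $\frac12\|Pc-b\|^2+\Omega(c)$. Then some $b\in\mathcal P$ has $\|Pc(b)-b\|>1/4$ or $|\operatorname{supp}c(b)|\ge d$.

*Proof.* Write $x(b)=Pc(b)$. Adding the optimality conditions at $b$ and $b'$ gives $\|x(b)-x(b')\|^2\le\langle b-b',x(b)-x(b')\rangle$, so $x(\cdot)$ is continuous. The set $\mathcal P$ contains the ball $B$ of radius $1/2$ about the origin.

Suppose that all errors are at most $1/4$. For $\|u\|\le1/4$, the map $b\mapsto u+b-x(b)$ sends $B$ into itself. By Brouwer's theorem, $x(b)=u$ for some $b$. Choose $u$ outside the finitely many subspaces spanned by fewer than $d$ atoms. ∎

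On the same instance, (3) and Corollary 1 give error at most $1/4$ with at most $34\cdot17$ atoms, for every $d$.

## 5 RP-CGM with pruning

Stationarity alone does not imply sparsity. Construction (b) in Appendix A yields stationary points with arbitrarily many atoms, even for the LSP. We therefore add the move of Lemma 1 to RP-CGM.

Let $\mathcal P_0$ be a compact subset of the unit ball of a Hilbert space. Let $f$ and $\gamma$ satisfy Assumptions 1 and 2, with $\gamma_{\min}>0$. We apply the steps of RP-CGM to $F=f(P\,\cdot)+\lambda r$ under the constraint $r(c)\le K$.

**Algorithm 1 (RP-CGM with pruning).** Given $R,\epsilon>0$, set $\lambda=L\epsilon^2R$, $K=R/\gamma_{\min}$, $c^{(1)}=0$ and $n=1$. Throughout, $\tau=\rho R/(2n)$. For $t=1,2,\dots$, starting from $c=c^{(t)}$:

1. *(Reweight)* Compute $z$, $w$ and $r_0=r(c)-\langle w,c\rangle$.
2. *(Min-Maj)* Let $s\ge0$ minimize $-\langle z,Ps\rangle+\lambda\langle w,s\rangle$ subject to $r_0+\langle w,s\rangle\le K$.
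3. *(Merge)* Replace $c$ by $(1-\theta)c+\theta s$, where $\theta=2/(t+1)$.
4. *(Prune)* While there are at least $2n$ small atoms, pick two disjoint sets of $n$ of them.
   - If one of the sets is not $\epsilon$-dependent, double $n$.
   - Otherwise, move along the direction of Lemma 1 until a weight reaches $0$ or $\tau$.

   Call the result $c^{(t+1)}$.

In step 2 we take $s=0$ if $\max_p\langle z,p\rangle/w_p\le\lambda$. Otherwise we take $s=(K-r_0)e_p/w_p$ for a maximizing atom $p$. Since $w_p=1$ off the support and $w_p\le1$ on it, this needs one unweighted linear maximization over $\mathcal P_0$ and a scan of the support. Each pruning move needs the bottom eigenvectors of two $n\times n$ Gram matrices and one directional derivative of $f$.

**Theorem 5 (Sparse iterates).** Under the assumptions above, for all $t\ge2$,
$$
|\operatorname{supp}c^{(t)}|\le4\Big(1+\frac1{\rho\gamma_{\min}^2}\Big)D(\epsilon),\qquad\|c^{(t)}\|_1\le\frac R{\gamma_{\min}^2},
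$$
and
$$
f(Pc^{(t)})-\min_{\kappa_{\mathcal P}(u)\le R}f(u)\le LR^2\Big(\frac{\epsilon^2}{\gamma_{\min}}+\frac8{\gamma_{\min}^4\,t}\Big).
$$
Each iteration makes $O(D(\epsilon))$ pruning moves, with a constant depending only on $\gamma$.

*Proof.* We first check that pruning increases neither $r$ nor $F$. Condition (5) holds with equality, so Lemma 1 applies to each move. Doubling $n$ halves $\tau$, which cannot increase $\tau\gamma(\xi/\tau)$, because $\gamma(\xi)/\xi$ is nonincreasing.

The integer $n$ is doubled only when $n<D(\epsilon)$, so $n\le2D(\epsilon)$ throughout. Each move reduces the number of small atoms, and doubling does not increase it. Hence the loop ends, after at most as many moves as there are atoms in the support.

Let $c^+$ be the result of the Merge step. By concavity,
$$
r(c^+)\le r_0+\langle w,c^+\rangle=(1-\theta)r(c)+\theta\big(r_0+\langle w,s\rangle\big). \tag{9}
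$$
By induction, $r(c)\le K$ at all times. Since $r(c)\ge\gamma_{\min}\|c\|_1$, we get $\|c\|_1\le K/\gamma_{\min}$. So there are at most $K/(\gamma_{\min}\tau)=2n/(\rho\gamma_{\min}^2)$ large atoms, and fewer than $2n$ small atoms remain after pruning. This proves the bounds on the support, the weights and the number of moves.

For the loss, $r_0\ge0$ gives $\|s\|_1\le K/\gamma_{\min}$. Thus $\|Ps-x\|\le\Delta:=2R/\gamma_{\min}^2$. Also $\langle w,c\rangle\ge\gamma_{\min}\|c\|_1\ge\gamma_{\min}r(c)$, so
$$
r_0\le(1-\gamma_{\min})K=K-R .
$$
Every $s'\ge0$ with $\|s'\|_1\le R$ is therefore feasible in step 2. It follows that, for all $u\in R\mathcal P$,
$$
-\langle z,Ps\rangle+\lambda\big(r_0+\langle w,s\rangle\big)\le-\langle z,u\rangle+\lambda K .
$$
Combining this with (9) and with the smoothness and convexity of $f$ gives
$$
F(c^+)\le(1-\theta)F(c)+\theta\big(f(u)+\lambda K\big)+\tfrac L2\theta^2\Delta^2 .
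$$
Let $E_t=F(c^{(t)})-\min_{R\mathcal P}f-\lambda K$, evaluated with the current $\tau$. Then
$$
t(t+1)E_{t+1}\le(t-1)tE_t+2L\Delta^2 .
$$
Summing gives $E_t\le2L\Delta^2/t$ for $t\ge2$. Since $f(Pc)\le F(c)$, the last bound follows. ∎

After $\epsilon^{-2}$ iterations, the excess loss is $O(LR^2\epsilon^2)$, as for the usual conditional gradient method. That method may by then hold $\epsilon^{-2}$ atoms. Algorithm 1 never holds more than $O(D(\epsilon))$, which is $O(\epsilon^{-2d/(d+3)})$ for ReLU networks. We do not claim that its iterates converge to a local minimizer.

## 6 Conclusion

Log-type penalties sparsify optimally on every bounded atomic set in a 2-smooth space, and they do so at every local minimizer. Each of the three conditions on $\gamma$ has its own role. A finite slope at zero forces a good fit, curvature at zero limits the number of small atoms, and logarithmic growth limits the number of large ones. None of them can be dropped.

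The optimality proved here is a worst-case statement over the convex hull. It does not say that a local minimizer is nearly as sparse as the best expansion of each individual target. The guarantees for local minimizers also need $\tau$ to be tuned from a bound on $D(\epsilon)$, although Algorithm 1 does not. Finally, Lemma 1 relies on a quadratic upper bound for the loss. We leave open whether a comparable result holds for norms such as $L^1$ and $L^\infty$.

## Appendix A. Necessity proofs from Section 4

Put $g(\xi)=\lambda\tau\gamma(\xi/\tau)$. Call $\xi>0$ *regular* if the monotone function $g'$ is differentiable at $\xi$. Almost every point is regular, $g$ has a second-order expansion at each regular point, and
$$
\int_{\xi_1}^{\xi_2}|g''|\le g'(\xi_1)-g'(\xi_2). \tag{10}
$$

We use the following test. Suppose that $c$ has support $S$, with Gram matrix $G_S$, and that its nonzero weights are regular. With $z=b-Pc$, suppose that
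$$
\langle z,p\rangle=g'(c_p)\ \ (p\in S),\qquad\langle z,p\rangle<g'(0)\ \ (p\notin S),\qquad G_S+\operatorname{diag}\big(g''(c_p)\big)\succ0 .
$$
Then $c$ is a strict local minimizer. Indeed, a small perturbation $h$ on $S$ and $h'\ge0$ off $S$ raises the objective by at least $\mu_1\|h\|^2+\mu_2\|h'\|-O(\|h\|\|h'\|)$, for some $\mu_1,\mu_2>0$.

**Lemma 2 (Three constructions).** Let $0<\epsilon\le1/2$ and $N\ge1$. In each case below, some instance of (2) with finitely many atoms in a Euclidean unit ball has a strict local minimizer as described.

- (a) If $g'(0)>\epsilon^2$, one with error above $\epsilon$.
- (b) If $g'(0)\le1/4$ and $g''(\xi)>-1/2$ at some regular $\xi<1/(2N)$, one with $N$ atoms.
- (c) If $g'(0)\le1/4$ and $4N\xi_0g'(\xi_0)\le g'(0)$ for some $\xi_0\ge1$, one with $N$ atoms, all of weight above $\xi_0$.

*Proof.* (a) Take a single atom $p=b$ with $\epsilon^2<\|p\|^2<\min\{1,g'(0)\}$, and take $c=0$.

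(b) Take $p_i=(e_0+e_i)/\sqrt2$ for $i=1,\dots,N$, so that $G=\frac12(\mathbf 1\mathbf 1^T+I)$. Let
$$
c=\xi\mathbf 1,\qquad b=\Big(\xi+\frac{2g'(\xi)}{N+1}\Big)\sum_ip_i .
$$
The weights of $b$ sum to at most $\frac12+2g'(0)\le1$, so $b\in\mathcal P$. We have $\langle z,p_i\rangle=g'(\xi)$ for all $i$, and $G+g''(\xi)I\succ0$.

(c) Let $\delta=g'(0)/(4N)$, so that $g'(\xi_0)\le\delta/\xi_0$ and $N\delta\le1/16$. By (10), some regular $\xi\in(\xi_0,2\xi_0)$ has $|g''(\xi)|\le\delta/\xi_0^2$. Put $\mu=\sqrt{2\delta}/\xi_0$. Take the atoms $\mu e_1,\dots,\mu e_N$, together with the target itself,
$$
b=\big(\mu\xi+g'(\xi)/\mu\big)\mathbf 1 .
$$
Give weight $\xi$ to each $\mu e_i$ and weight $0$ to $b$. Then $z=(g'(\xi)/\mu)\mathbf 1$, so $\langle z,\mu e_i\rangle=g'(\xi)$. Also $\mu^2+g''(\xi)>0$. From $\mu\xi\le2\sqrt{2\delta}$ and $g'(\xi)/\mu\le\sqrt{\delta/2}$ we obtain
$$
\|b\|^2\le\tfrac{25}2N\delta<1,\qquad\langle z,b\rangle\le\tfrac52N\delta<g'(0). \qquad\blacksquare
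$$

**Proof of necessity in Theorem 4.** Fix $\lambda$, $\tau$ and $N$. Suppose that no instance has a strict local minimizer with error above $1/2$ or with $N$ atoms.

- By (a), $g'(0)\le1/4$. This gives condition 1.
- By (b), $g''\le-1/2$ almost everywhere on $(0,1/(2N))$. By (10), $g$ is strongly concave there. This gives condition 2.
- By (c), $\xi g'(\xi)>g'(0)/(4N)>0$ for all $\xi\ge1$. This gives condition 3.

This proves the last statement of the theorem. By (3), every instance has $D(1/2)\le5$. Taking $\epsilon=1/2$, $n=5$ and $N>5C$ shows that a universal $\gamma$ satisfies all three conditions.

Now suppose that $\gamma$ is stably universal with constant $C$, and that $\gamma_{\min}=0$. Normalize $\gamma'(0)=1$. For small $\epsilon$, take $n=\lfloor\epsilon^{-2}\rfloor+1$, so that every instance has $D(\epsilon)\le n$. Let $\lambda,\tau$ be the corresponding parameters. By (a), $\lambda\le\epsilon^2$.

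Put $N=\lfloor Cn\rfloor+1$ and $\xi_1=1/(2N)$, so that $\epsilon^2/(6C)\le\xi_1\le\epsilon^2/2$. By (b) and (10),
$$
\lambda\big(1-\gamma'(\xi_1/\tau)\big)\ge\frac{\xi_1}2\ge\frac\lambda{12C}.
$$
Since $\gamma'$ is right-continuous at $0$, the ratio $\xi_1/\tau$ is bounded below by a positive number that depends only on $\gamma$ and $C$. Hence $\tau\to0$ as $\epsilon\to0$.

Because $\gamma_{\min}=0$, for small $\epsilon$ we then have $4Cg'(C)=4C\lambda\gamma'(C/\tau)\le g'(0)$. Construction (c), with one weighted atom and $\xi_0=C$, gives a local minimizer with $\|c\|_1>C$. This is a contradiction. ∎

## Appendix B. Proof of Property 2

We use the packing lemma of Haussler (1995), in the form of Matoušek (1999, Lemma 5.14), applied to half-spaces. For any probability measure $\bar\nu$ on $\mathbb R^d$ and $0<h\le1$, a family of half-spaces whose pairwise symmetric differences have measure above $h$ has at most $C_dh^{-d}$ members. The lemma is stated for finite point sets, and extends to measures by sampling. Using it to group neurons follows Matoušek (1996) and Siegel (2023). Below, $C$ denotes constants that depend only on $d$ and $k$.

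To a neuron associate $\ell(\mathsf x)=\omega^T\mathsf x+\beta$ and the half-space $A=\{\ell>0\}$. Let $\mu$ be the uniform probability measure on the ball of radius $3$. We first show that
$$
\|\omega-\omega'\|_2+|\beta-\beta'|\le C\mu(A\triangle A'). \tag{11}
$$
The mass $\mu(A)$ depends only on $\beta$, and its derivative is bounded below on $[-2,2]$. This bounds $|\beta-\beta'|$. By symmetry, $\int_A\mathsf x\,d\mu=m(\beta)\omega$, with $m$ bounded below on $[-2,2]$. Therefore
$$
\min\{m(\beta),m(\beta')\}\,\|\omega-\omega'\|_2\le\|m(\beta)\omega-m(\beta')\omega'\|_2\le3\mu(A\triangle A'),
$$
which proves (11).

Let $M=\binom{d+k}k$ be the dimension of the space of polynomials of degree at most $k$, and let $\bar\nu=(\nu+\mu)/2$. Given $n$ atoms with $n\ge C$, take $h=Cn^{-1/d}\le1$. A maximal $h$-separated subfamily of their half-spaces has at most $C_dh^{-d}$ members. By pigeonhole, there are $M+1$ atoms of the same sign whose half-spaces $A_i$ satisfy $\bar\nu(A_i\triangle A_j)\le2h$. By (11), $|\ell_i-\ell_j|\le Ch$ on the unit ball.

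Choose a unit vector $v\in\mathbb R^{M+1}$ with $\sum_iv_i\ell_i^k=0$. The function $\sum_iv_i(\ell_i)_+^k$ vanishes outside $\bigcup_i(A_1\triangle A_i)$, a set of $\nu$-measure at most $4Mh$. At each point of this set in the unit ball, the $\ell_i$ do not all have the same sign, so $|\ell_i|\le Ch$ for every $i$. Hence
$$
\|Pv\|_{L^2(\nu)}\le Ch^{k+1/2}\le Cn^{-(2k+1)/(2d)} .
$$
This is below $\epsilon\sqrt n$ once $n\ge C\epsilon^{-2d/(d+2k+1)}$. ∎
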